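# A Sharp Threshold for Full Throughput in Intersection Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Vehicles that negotiate right of way by radio must avoid collisions however many messages are lost. We determine when they can also match the throughput of a central controller that knows all arrivals in advance. We work in the intersection model of Alpturer, Halpern, and van der Meyden, with a global clock and minimal sensors, and let links fail individually. Safety and liveness are required for all traffic and all losses. Throughput is measured on adversarial traffic that keeps a majority of the lanes in regular use. For this purpose messages are delivered independently, with probability $p>0$ between vehicles at most $\rho$ places apart in a queue, and with probability $q\in(0,1)$ between the heads of different queues.

Let $c=c(p,\rho)$ be the speed, in vehicles per round, at which a message floods along a queue. We prove that every load below the central controller's limit can be served if and only if either conflicts depend only on the incoming lanes, or $c\ge1$. The critical range is $\rho=\Theta(p^{-1/2})$. Moreover, every load below $\min\{1,c\}$ times that limit can always be served, and no larger factor holds for all intersections and all $q$. The impossibility results allow unbounded messages, memory, and computation.

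## 1 Introduction

The case for replacing traffic lights with vehicle-to-vehicle protocols rests on throughput. A light gives the right of way to empty lanes, and it cannot tell which way the waiting vehicles want to turn. Vehicles with radios can do better, but radios lose messages, and a vehicle that hears nothing cannot conclude that nobody is there. In this paper, we ask how much throughput remains once a protocol has to be safe under all losses.

Alpturer, Halpern, and van der Meyden [2] formalized this setting for arbitrary intersections and unboundedly many vehicles. They posed the problem of maximizing the crossing rate subject to safety and liveness. Their knowledge-based program yields protocols that are *lexicographically optimal*, even with failures. This criterion compares two protocols at the first moment when they differ, so it does not settle the long-run rate. Indeed, a lexicographically optimal protocol can serve a lane much less often than a traffic light does (Example 4). Guarantees on rate and delay are known for controllers that observe the queues and command the vehicles [12, 15, 17]. As far as we know, it was open when vehicles can attain full throughput by themselves over lossy links of bounded range.

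The scenario is as follows. Vehicles wait in $k$ first-in-first-out queues. Each intends to make some move, and certain pairs of moves conflict. A vehicle senses the time, its lane, its move, and whether it is at the front. Its broadcasts can reach vehicles up to $\rho$ places away in its own queue, and vehicles near the fronts of different queues can reach each other. A protocol must be safe and live whichever messages are lost.

We measure performance when links within a queue work independently with probability $p>0$, and links between queues with probability $q\in(0,1)$. An adversary chooses the traffic, but must keep a majority of the lanes in regular use. Some such restriction is necessary (Proposition 5). The *capacity* is the supremum of the loads that can be served with bounded expected waiting time, on a scale where a clairvoyant controller has capacity 1.

The main difficulty is that the agents leave, taking what they know with them. A schedule is agreed at the front of the queues. It must then travel backwards along each queue, while the vehicles that carry it drive away at a rate of up to one per round. Let $c$ be the number of vehicles per round that a flooded message passes. We prove the following.

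- The capacity is 1 if and only if either $c\ge1$, or the compatibility of two moves depends only on their incoming lanes (Theorem 9).
- The capacity is always at least $\min\{1,c\}$, and this is exactly its infimum over all intersections and all $q$ (Theorem 10).

We have $c\ge1$ if $p\rho(\rho-1)\ge2$, and $c<1$ if $p\rho^2\le0.3$. For example, a range of 15 vehicles gives capacity 1 at every intersection, even if 99% of all messages are lost.

The exception in the first result arises because the motion of a queue is itself a signal: a vehicle that reaches the front learns that its predecessor has gone. If conflicts depend only on lanes, this signal can carry the schedule. For the same reason, the impossibility results do not follow from the absence of message chains. We prove them by bounding the entropy of the departure times.

Section 2 describes the model, and Section 3 defines capacity. Section 4 introduces the speed $c$ and states the two theorems. Section 5 gives the protocol. Section 6 bounds what the vehicles in a fast-moving lane can know, and Section 7 turns this into bounds on capacity. Section 8 discusses related work and open questions. Most proofs are in the appendix.

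## 2 Intersection contexts with lossy links

We use the synchronous version of the model of [2], with a finer model of failures. An *intersection* has $k\ge2$ incoming lanes, each with a finite nonempty set of *moves*. A symmetric relation specifies which moves of different lanes are *compatible*. The other pairs *conflict*.

An *arrival schedule* specifies, for each lane and each time $t\in\mathbb N$, whether an agent arrives and, if so, its move. We number the agents of each lane $1,2,\dots$ in order of arrival. Our protocol needs no identifiers. In the impossibility proofs, we give each agent its lane and number as its identifier.

At time $t$, the following happen in order.

1. New agents join the backs of their queues.
2. Each agent in a queue senses $t$, its lane, its move, and whether it is at the front.
3. Each such agent broadcasts a message computed from its local state, and then updates its state using the messages it receives.
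4. Each agent at the front of a queue performs $\mathtt{go}$ or $\mathtt{noop}$. An agent that goes is absent from time $t+1$ on.

A *protocol* specifies, deterministically, both the information exchange and the actions. Messages and local states may be arbitrarily large. For a given lane, let $D_t$ be the number of agents that have gone before time $t$, and let $d_t=D_{t+1}-D_t$. The lane is *idle* at $t$ if $d_t=0$.

Fix an integer range $\rho\ge1$. Messages travel on directed links of two kinds.

- *Lane links* join agents of the same lane whose numbers differ by at most $\rho$.
- *Cross links* join positions in different queues. We fix any set of such links that involves only the first $\rho$ positions of each queue and includes all links between fronts. At most $k\rho^2$ cross links enter a lane.

A *link pattern* $\omega$ says whether each link is *up* at each time. A broadcast is delivered on a link exactly when the link is up and both of its ends are occupied. For convenience, $\omega$ assigns a state to the lane link $(u,u')$ for all integers with $0<|u-u'|\le\rho$, whether or not those agents are present.

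**Definition 1 (intersection protocol).** A protocol is an *intersection protocol* if the following hold for every arrival schedule and every link pattern.

- **Safety:** agents that go at the same time have compatible moves.
- **Liveness:** every agent at the front of a queue eventually goes.

Every pattern of transmitter and receiver failures in [2] induces a link pattern. Thus, Definition 1 covers crashes, sending and receiving omissions, and vehicles that have a clock but no radio.

## 3 Load and capacity

To measure performance, fix $p\in(0,1]$ and $q\in(0,1)$. Let each lane link be up with probability $p$ and each cross link with probability $q$, independently over links and times. The arrival schedule is chosen independently of $\omega$.

A *schedule* for a finite set $X$ of agents is a partition of $X$ into a sequence of *steps*. The agents in a step must have distinct lanes and compatible moves, and the agents of each lane must appear in order of arrival. Let $M(X)$ be the least number of steps in a schedule for $X$. Removing agents from $X$ never increases $M(X)$. We constrain the traffic in the manner of adversarial queueing theory [4].

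**Definition 2 (traffic).** For $r>0$ and a positive integer $b$, an arrival schedule is *$(r,b)$-traffic* if

1. for every interval $I$ of times, the set $X$ of agents that arrive in $I$ satisfies $M(X)\le r|I|+b$; and
2. every interval of $b$ times contains arrivals in more than $k/2$ lanes.

Intuitively, $r$ is the load as seen by a controller that knows the future and needs no communication. If any controller keeps all waiting times at most $b$, then condition 1 holds with $r=1$. So 1 is the highest load that any controller can serve.

**Definition 3 (capacity).** A protocol *serves* a class of arrival schedules if a single constant bounds the expected time from arrival to departure, for every agent in every schedule of the class. The *capacity* $\mathrm{cap}$ is the supremum of the $r\in(0,1)$ such that, for every $b$, some intersection protocol serves all $(r,b)$-traffic.

The protocol may depend on the intersection and on $p,q,\rho,r,b$, but not on the traffic.

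**Example 4.** Suppose that each lane has one move, that lane 0 conflicts with every other lane, and that there are no further conflicts. Consider the lexicographically optimal protocol $P^{\mathit{intent}}$ of [2]. It rotates the top priority among the lanes, and it treats a silent lane as possibly occupied. Lane 0 therefore moves only when it has top priority, once in $k$ rounds, even if no message is lost. A two-phase traffic light serves it every second round. Theorem 9 shows that the capacity of this intersection is 1.

Condition 2 of Definition 2 cannot simply be dropped.

**Proposition 5.** *If some two moves conflict and $1/2<r<1$, then no intersection protocol serves all arrival schedules that satisfy condition 1 with $b=1$.*

*Proof.* For each of the two moves, consider the schedule in which only that move arrives, at the times when $\lfloor rt\rfloor$ increases. Take any run of each schedule. Superimpose the two runs, with all cross links down. No agent can tell the difference, so by safety the two runs have disjoint departure times. Hence the two expected numbers of departures before time $T$ sum to at most $T$. Serving both schedules requires a sum of $2rT-o(T)$. ∎

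## 4 The speed of information

Fix a lane and a link pattern. An integer $u$ *reaches* $u'$ *during* an interval $I$ if there are integers $u=u_0,\dots,u_j=u'$ and times $t_1<\dots<t_j$ in $I$ such that the link $(u_{i-1},u_i)$ is up at $t_i$ for each $i$. We allow $j=0$. We say that $u$ reaches $u'$ *inside* a set if all the $u_i$ can be taken from that set. These notions depend only on $\omega$, and ignore arrivals and departures.

**Definition 6 (speed).** Let $R_t$ be the largest integer reached during $[1,t]$ by some integer $u\le0$. The *speed* is
$$c=c(p,\rho)=\lim_{t\to\infty}\mathbb E R_t/t .$$

For $\rho=1$ we have $c=p$, the information velocity of a cascade of erasure links [7]. We need the following estimates, which use standard subadditivity arguments from first-passage percolation [10]. Let $Z_n$ be the least $t\ge0$ such that $0$ reaches $n$ inside $[0,n]$ during $[1,t]$.

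**Lemma 7.** *The limit $c$ exists, and the following hold.*

*(a) $\dfrac{p\rho(\rho+1)}{2(1+p\rho)}\le c\le 3.1\,p\rho^2$.*

*(b) If $v>c$, there are $C,\theta>0$ such that $\Pr(R_t>vt)\le Ce^{-\theta t}$ for all $t$.*

*(c) If $0<v<c$, there are $C,\theta>0$ such that $\Pr(Z_n>n/v+x)\le Ce^{-\theta x}$ for all $n,x\ge0$.*

**Definition 8 (lane-determined intersections).** An intersection is *lane-determined* if, for every two distinct lanes, either all pairs of their moves are compatible or none are.

Intersections with one move per lane are lane-determined. An intersection is not lane-determined if, say, a vehicle that turns left blocks the oncoming lane, while one that goes straight from the same lane does not.

We can now state the main results. In both, $\rho\ge1$ and $p\in(0,1]$ are arbitrary.

**Theorem 9.** *For every intersection and every $q\in(0,1)$, we have $\mathrm{cap}=1$ if and only if the intersection is lane-determined or $c(p,\rho)\ge1$.*

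**Theorem 10.** *The infimum of $\mathrm{cap}$ over all intersections and all $q\in(0,1)$ is $\min\{1,c(p,\rho)\}$.*

Theorem 9 follows from Propositions 11, 12, and 17. Theorem 10 follows from Propositions 11 and 18.

## 5 A protocol that approaches capacity

The protocol has three parameters: a rate $v\in(0,1]$, a number $N$ of slots, and an integer $g$. Let $B=\lceil\sqrt N\rceil$. Time is divided into *epochs* $0,1,\dots$ of length
$$L=5B+\lceil N/v\rceil+k .$$
Let $w=gL$. *Batch* $j$ consists of the agents that arrive in $[jw,(j+1)w)$.

The *entry* of an agent consists of its lane, arrival time, and move. Each agent keeps a list, initially containing its own entry, and broadcasts it at all times. It adds to the list any entry it hears that belongs to a later agent of its own lane and batch.

An epoch has seven phases. The first five have length $B$, and no agent goes during them.

1. **Wait.** Agents accumulate in the queues.
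2. **Report.** The agents that are at the fronts at the first time of this phase are the epoch's *delegates*. Throughout the phase, each delegate broadcasts its list, marked as a report.
3. **Vote.** Each delegate takes the lowest-numbered lane among its own and those from which it received a report. It broadcasts a vote for that lane throughout the phase. A delegate that has votes for its own lane from more than $k/2$ lanes, counting its own vote, becomes the *leader*.
4. **Announce.** The leader finds the oldest batch that occurs in its own list or in the reports it received. Let $X$ be the set of agents of this batch that occur there. The leader computes a *plan* from $X$, as described below, and broadcasts it.
5. **Spread.** The plan floods along the queues. Every agent that holds it broadcasts it until the epoch ends.
6. **Drive.** This phase has length $\lceil N/v\rceil$. Agents go when permitted, as described below.
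7. **Light.** This phase has $k$ times, one assigned to each lane.

An agent at the front of its queue acts as follows.

> **Program $P$**
>
> **if** this is the Light time of my lane **then** $\mathtt{go}$
>
> **else if** this is a Drive time and I am permitted **then** $\mathtt{go}$
>
> **else** $\mathtt{noop}$

Each lane has at most one delegate, and each delegate votes for one lane. So an epoch has at most one leader and one plan, whatever messages are lost. Because of the Light phase, no agent spends more than $L$ rounds at the front. It remains to define plans and permission, which we do in two ways.

### 5.1 Conveying the plan by radio

In the protocol $P^{\mathit{radio}}$, the plan consists of the first $N$ steps of a shortest schedule for $X$, or all its steps if there are fewer. *Slot* $i$, for $1\le i\le N$, comes $\lceil(i-1)/v\rceil$ rounds after the first Drive time. An agent is permitted only at a slot. It is permitted at slot $i$ if it holds the plan and belongs to step $i$.

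Intuitively, the Spread phase gives the plan a head start. If $v<c$, then with high probability the departures never catch up with it.

**Proposition 11.** *For every intersection, $P^{\mathit{radio}}$ is an intersection protocol. If $r<\min\{1,c\}$, then for every $b$ the parameters can be chosen so that it serves all $(r,b)$-traffic, with a uniform exponential tail bound on waiting times.*

### 5.2 Conveying the plan by moving

Suppose that the intersection is lane-determined, and take $v=1$. A *cover* of $X$ is a list of sets of pairwise compatible lanes, with repetitions allowed, such that a lane with $x$ agents in $X$ occurs in at least $x/N$ of the sets. In the protocol $P^{\mathit{follow}}$, the plan is one set $J$ from a shortest cover of $X$. Permission is defined as follows.

- A delegate is permitted if it holds the plan and its lane is in $J$.
- An agent that was behind a delegate at the first Report time is always permitted.
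- No other agent is permitted.

An agent of the second kind need not hear the plan. If it finds itself at the front during the Drive phase, it knows that its delegate has gone, and hence that its lane is in $J$.

**Proposition 12.** *For every lane-determined intersection, $P^{\mathit{follow}}$ is an intersection protocol. If $r<1$, then for every $b$ the parameters can be chosen so that it serves all $(r,b)$-traffic, with a uniform exponential tail bound on waiting times.*

In both protocols a message contains $O(w+kN)$ entries, however long the queues become.

These guarantees can be combined with the domination-based optimality of [2]. Fix the information exchange. One protocol *dominates* another if, for every arrival schedule and link pattern, no agent goes later under the first than under the second. An intersection protocol is *optimal* if it dominates every intersection protocol that dominates it.

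**Proposition 13.** *The guarantees of Propositions 11 and 12 are also attained by optimal intersection protocols with the same information exchange.*

## 6 What a fast lane can know

In this section, assume that $c<1$, and fix $v\in(c,1)$, an integer $K\ge1$, a protocol, and a lane. A lane that moves faster than $v$ keeps discharging the agents that have heard from its front. We identify the times at which this has left the lane without old information.

**Definition 14 (fresh times).** A time $t$ is a *peak* if $D_t-D_s\ge v(t-s)$ for all $s\le t$. There is a *leak* at $t$ if, for some $s\le t-K$, some integer at most $D_s+\rho$ reaches an integer greater than $D_s+v(t-s)$ during $[s,t]$. A time $t\ge K$ is *fresh* if it is a peak, there is no leak at $t$, and all cross links into the lane are down throughout $(t-K,t]$.

A fast lane has many peaks, and leaks are rare whatever the protocol does.

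**Lemma 15.**

*(a) In every run, at least $(D_T-vT)/(1-v)$ times $t\in[0,T)$ are such that $d_t=1$ and $t+1$ is a peak.*

*(b) There are $C_0,\theta_0>0$, depending only on $p,\rho,v$, such that a leak at any given time has probability at most $C_0e^{-\theta_0K}$.*

At a fresh time, the rest of the intersection has influenced the agents in the lane only through the last $K+1$ values of the departure count.

**Lemma 16.** *Consider two runs with the same link pattern and the same arrivals in the given lane. Suppose that $t$ is fresh in both, and that they agree on $D_s$ for all $s\in[t-K,t]$. If all cross links into the lane are down throughout $[t,t']$, then the runs agree on $d_s$ for all $s\in[t,t']$.*

## 7 Limits on capacity

If an intersection is not lane-determined, then some lane must stop for certain vehicles of another lane but need not stop for the rest. Near full load, it must stop at almost exactly the right times. If the offending vehicles are placed at random, its departure times must therefore contain almost all the information about where they are. By Lemma 16, the fresh times contribute none of this information.

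**Proposition 17.** *If $c<1$ and the intersection is not lane-determined, then $\mathrm{cap}<1$ for every $q\in(0,1)$.*

To show that the bound $c$ is tight, we use an intersection at which uninformed lanes can do little in parallel. The *$k$-switch* has $k$ incoming lanes and $m=k^4$ exits. Every lane has a move to every exit, and two moves conflict exactly when they have the same exit. This is the input-queued switch of [11], with more outputs than inputs. When exits are random, a central controller can run all lanes at nearly full speed. We show that, for small $q$, the parts of the lanes' rates in excess of $v$ add up to at most 4.

**Proposition 18.** *Suppose that $c<v<1$ and $k\ge2$. For all sufficiently small $q>0$, the $k$-switch has*
$$\mathrm{cap}\le(1+2/k)(v+4/k).$$

Letting $k\to\infty$ and $v\to c$ gives the upper bound in Theorem 10 when $c<1$. When $c\ge1$, the upper bound holds by definition. Neither proposition needs the full strength of bounded waiting times: both proofs use only that the expected number of agents waiting at time $T$ is $o(T)$.

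## 8 Discussion

We have determined when the rate-maximization problem of [2] can be solved without loss, under independent link failures and for traffic that keeps a majority of the lanes in use. The answer depends on one property of the intersection and one number describing the radios. It does not depend on the value of $q\in(0,1)$.

Work on intersections has largely treated safety and throughput separately. Reservation systems [8] and polling-based coordination [12] use a central controller. Virtual traffic lights [9] elect a vehicle to act as one, as our protocol does. Neudecker, An, and Hartenstein [13] verify a fail-safe version by model checking and evaluate its throughput by simulation. Savic, Schiller, and Papatriantafilou [14] give a crossing protocol that tolerates message loss. Max-weight and max-pressure control [15, 17] attain maximal throughput in their models, but assume that the chosen schedule is carried out. In our setting, getting the schedule to the vehicles is the bottleneck.

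The closest quantitative result that we know of is due to Xu and Zhong [18], whose *capacity factor* is analogous to Definition 3. They study a central scheduler that sees the queues through a noisy channel. In their model, the loss of capacity vanishes for any informative channel as the scheduler's memory grows. Here unbounded memory does not remove the loss, since the memory leaves with the vehicles. The speed of information along a fixed line of erasure links is studied in [7], where the term *information velocity* is credited to Polyanskiy.

Several of our ingredients are classical. Majority voting is used as in [16]. Lemma 16 is a message-chain argument in the spirit of Chandy and Misra [5]. The use of departure times to carry information is the theme of Anantharam and Verdú [3]. Extracting nearly independent coordinates from nearly independent sequences, as we do for Proposition 18, resembles the wringing technique of multi-user information theory [1].

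Several questions remain. Below the threshold, we have found the worst capacity over all intersections, but not the capacity of each one. Our waiting-time bounds are large, and we do not know whether capacity can always be approached by lexicographically optimal protocols. Vehicles without radios are covered by our safety and liveness guarantees, but not by the throughput guarantee. Finally, the impossibility proofs use the minimal sensor model. If every vehicle could sense its queue advancing, motion would be a channel of unlimited range, and the threshold might change.

## A Proofs for Section 4

A *geometric variable* is a copy of the time spent waiting for a given lane link to be up. It has mean $1/p$ and an exponential tail.

**Proof of Lemma 7.** Everything reached during $[1,s]$ lies in $(-\infty,R_s]$. The later link states are independent of the earlier ones, and their law is invariant under translation. Hence $R_{s+t}-R_s$ is bounded above by a copy of $R_t$ that is independent of the first $s$ times. So $\mathbb ER_t$ is subadditive, and $c$ exists.

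(a) The increment $R_{t+1}-R_t$ is at least the length of the longest link from $R_t$ to a larger integer that is up at time $t+1$ (or 0 if there is none). Taking expectations and using $(1-p)^j\le1/(1+pj)$, we get
$$c\ \ge\ \sum_{j=1}^{\rho}\bigl(1-(1-p)^j\bigr)\ \ge\ \sum_{j=1}^\rho\frac{pj}{1+p\rho},$$
which is the lower bound.

For the upper bound, let $\Phi_t$ be the sum of $e^{u/\rho}$ over all $u$ reached from $(-\infty,0]$ during $[1,t]$. Then $\Phi_0<\infty$, and
$$\mathbb E\Phi_{t+1}\le\Bigl(1+p\sum_{0<|j|\le\rho}e^{j/\rho}\Bigr)\mathbb E\Phi_t\le(1+2p\rho\cosh1)\,\mathbb E\Phi_t .$$
Since $e^{R_t/\rho}\le\Phi_t$ and $2\cosh1<3.1$, Jensen's inequality gives $\mathbb ER_t\le\rho\log\Phi_0+3.1\,p\rho^2t$.

(b) Choose $t_0$ with $\mathbb ER_{t_0}<vt_0$. Then $R_t$ is at most a sum of $\lceil t/t_0\rceil$ independent copies of $R_{t_0}$, each in $[0,\rho t_0]$. Apply Hoeffding's inequality.

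(c) By (b) and $R_t\le\rho t$, we have $\mathbb E(R_t/t-c)^+\to0$. Since $\mathbb ER_t/t\to c$, it follows that $R_t/t\to c$ in probability. Let $\sigma_n$ be the first time at which $R_t\ge n$. As $R_t$ is nondecreasing, $\sigma_n/n\to1/c$ in probability. Also, $\sigma_n$ is at most a sum of $n$ independent geometric variables, so $\sigma_n/n$ has bounded second moment. Therefore $\mathbb E\sigma_n/n\to1/c$.

We claim that $\mathbb EZ_n\le\mathbb E\sigma_n+(\rho+1)/p$ for $n\ge\rho$. First wait until $0$ has directly reached each of $1,\dots,\rho$. This takes expected time at most $\rho/p$. Within a further time distributed as $\sigma_n$, there is a chain from $(-\infty,0]$ to $[n,\infty)$. The point after its last nonpositive point lies in $[1,\rho]$. Follow the chain from that point until it first exceeds $n-\rho$. This part lies inside $[1,n]$. So by then $0$ has reached a point of $(n-\rho,n]$ inside $[0,n]$. From the first time at which this happens, at most one more geometric wait is needed to reach $n$. This proves the claim.

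Thus there is an $n_0$ with $\mathbb EZ_{n_0}<n_0/v$. Since $Z_{n_0}$ has an exponential tail, we can choose $\theta>0$ so that $\mathbb Ee^{\theta(Z_{n_0}-n_0/v)}\le1$ and a geometric variable has a finite exponential moment at $\theta$. By passing through $n_0,2n_0,\dots$ in turn, we bound $Z_n$ by an independent sum of $\lfloor n/n_0\rfloor$ copies of $Z_{n_0}$ and fewer than $n_0$ geometric variables. Hence $\mathbb Ee^{\theta(Z_n-n/v)}$ is bounded uniformly in $n$. Markov's inequality finishes the proof. ∎

## B Proofs for Section 5

**Proof of Propositions 11 and 12.** We treat the two protocols together.

*Safety and liveness.* The Light phase gives liveness, and only one lane moves at each Light time. In $P^{\mathit{radio}}$, agents that go at the same Drive time belong to the same step of the epoch's unique plan, so their moves are compatible. In $P^{\mathit{follow}}$, an agent that goes at a Drive time is either a delegate or was behind a delegate that has already gone in this phase. In both cases its lane is in the unique set $J$. None of this requires any message to be delivered, or the leader's information to be complete.

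*Good epochs.* For $P^{\mathit{radio}}$, fix $v$ with $r<v<\min\{1,c\}$. For $P^{\mathit{follow}}$, recall that $v=1>r$. Take $N$ large enough that $B\ge\max\{b,\rho/v\}$.

Consider an epoch, and let $s$ be its last Announce time. For each lane, let $u=D_s+1$, which is determined at the start of the epoch. Let $z(n)$ be the least $t\ge0$ such that $u$ reaches $u+n$ inside $[u,u+n]$ during $[s+1,s+t]$. Call the epoch *good* if

- **(E1)** every link between two fronts is up at least once in each of the Report, Vote, and Announce phases; and
- **(E2)** in the case of $P^{\mathit{radio}}$, every lane has $z(n)\le B+(n-\rho)/v$ for all $0\le n<N$.

Whether an epoch is good is determined by its end. By Lemma 7(c), conditional on everything before the epoch, it fails to be good with probability at most
$$\delta=3k^2(1-q)^B+kNCe^{-\theta(B-\rho/v)},$$
where the second term is omitted for $P^{\mathit{follow}}$. As $N\to\infty$, we have $\delta\to0$ and $rL/N\to r/v<1$. Fix $N$ with $rL/N<1-\delta$. Then fix $g$ so large that
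$$n_*:=\lfloor(rgL+b)/N\rfloor+2^k<(1-\delta)g. \tag{1}$$

*A potential.* For $P^{\mathit{radio}}$, let $\varphi(X)=\lceil M(X)/N\rceil$. For $P^{\mathit{follow}}$, let $\varphi(X)$ be the length of a shortest cover of $X$. In both cases $\varphi$ does not increase when agents are removed, and it vanishes only on the empty set.

Moreover, $\varphi(X)\le M(X)/N+2^k$. For covers, take a shortest schedule, and for each set of lanes that is the lane set of exactly $y$ of its steps, include $\lceil y/N\rceil$ copies of that set. So every batch has potential at most $n_*$.

Call batch $j$ *ready* if all its agents have arrived, and each of them that remains has in its list all the agents of the batch behind it. A ready batch stays ready.

*Claim. Suppose that, at the start of a good epoch, batch $j$ is ready and is the oldest batch with agents remaining. Then the potential of its remaining agents decreases during the epoch.*

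By condition 2 of Definition 2, more than $k/2$ lanes receive an agent during the Wait phase, and so have delegates. By (E1), all delegates vote for the same lane, and its delegate becomes the leader. The remaining agents of batch $j$ form a prefix of each queue. Since the batch is ready, the leader's set $X$ is exactly the set of these agents. By (E1) again, all delegates hold the plan by time $s$.

For $P^{\mathit{follow}}$, each lane of $J$ now discharges either $N$ agents of $X$ or all its agents in $X$. The remaining sets of the shortest cover form a cover of what is left, so $\varphi$ decreases.

For $P^{\mathit{radio}}$, we must check that departures do not break the chains promised by (E2). Fix a lane and an agent $u+n$ in the plan. Then $n<N$, and all of $u,\dots,u+n$ are present at time $s$. At most one agent of the lane goes in each slot. So an agent $x\in[u,u+n]$ cannot go before slot $x-u+1$, which is later than
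$$s+B+(x-u)/v. \tag{2}$$
Let $t(x)$ be the first $t\ge s$ such that $u$ reaches $x$ inside $[u,u+n]$ during $[s+1,t]$. By (E2),
$$t(x)\le s+z(x-u)\le s+B+(x-\rho-u)/v. \tag{3}$$
If $x\ne u$, there is a $y\in[u,u+n]$ with $t(y)<t(x)$ whose link to $x$ is up at time $t(x)$. Since $y\ge x-\rho$, (2) and (3) show that both $x$ and $y$ are still present at that time. By induction on $t(x)$, agent $x$ holds the plan by time $t(x)$.

In particular, agent $u+n$ holds the plan before slot $n+1$, and its own step has index at least $n+1$. By induction on $i$, each agent of step $i$ is at the front at slot $i$, and goes. So the whole plan is carried out, and $\varphi$ decreases. This proves the claim.

*Waiting times.* Starting at time $(j+1)w$, consider in each lane the chain of nearest-neighbor links from the last agent of batch $j$ to the first. As long as an agent is present, so are all the agents behind it. Hence, when the chain reaches an agent that is present, it brings the entries of all the agents of the batch behind it. The time needed to complete all these chains is at most a sum of $kw$ geometric variables. So batch $j$ is ready at the start of epoch
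$$e_j=(j+1)g+a_j,$$
where the integer $a_j\ge0$ has an exponential tail, uniformly in $j$ and in the traffic.

Fix $j$ and an integer $x$, and let $n=(j+1)g+x$. Suppose that

> $(*)$ for each $y\in\{0,\dots,j\}$, at least $(y+1)n_*$ of the epochs in $[e_{j-y},n)$ are good.

Divide the last $(j+1)n_*$ good epochs before epoch $n$ into consecutive groups $0,\dots,j$ of size $n_*$. By $(*)$, batch $i$ is ready throughout group $i$. By the claim and induction on $i$, batches $0,\dots,i$ have left by the end of group $i$. So batch $j$ has left before epoch $n$.

By (1), there is a $\gamma\in(0,1-\delta)$ with $n_*<(1-\delta-\gamma)(1-\gamma)g$. Let $x\ge g+1/(1-\gamma)$. Since $n-e_{j-y}=yg+x-a_{j-y}$, the condition in $(*)$ for a given $y$ holds provided that

- $a_{j-y}\le\gamma(yg+x)$, and
- at least a fraction $1-\delta-\gamma$ of the last $\lfloor(1-\gamma)(yg+x)\rfloor$ epochs before epoch $n$ are good.

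Each of these fails with probability exponentially small in $yg+x$. For the first, this is the tail bound on $a_{j-y}$. For the second, it is the Azuma–Hoeffding inequality. Summing over $y$, we see that $(*)$ fails with probability exponentially small in $x$, uniformly in $j$ and in the traffic. When $(*)$ holds, every agent of batch $j$ waits at most $w+xL$ rounds. ∎

**Proof of Proposition 13.** We use compactness. With the information exchange fixed, a protocol is a map from local states to $\{\mathtt{go},\mathtt{noop}\}$. These maps form a compact space in the product topology.

Fix an arrival schedule, a link pattern, and a time $t$. Only finitely many agents have arrived by time $t$, and they have passed through finitely many local states. So the departures up to time $t$ are a locally constant function of the protocol. It follows that, for each protocol $Q$, the set $\mathcal U(Q)$ of safe protocols that dominate $Q$ is closed.

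Let $P$ be the protocol of Proposition 11 or 12. For a chain in $\mathcal U(P)$ under domination, the sets $\mathcal U(Q)$ are nonempty, closed, and nested. They therefore have a common point, which is an upper bound for the chain. By Zorn's lemma, $\mathcal U(P)$ has a maximal element. Since this element dominates $P$, it is live and inherits the bounds on waiting times. By maximality, it is optimal. ∎

## C Proofs for Section 6

**Proof of Lemma 15.** (a) The quantity $\max_{s\le t}(D_s-vs)$ is 0 at $t=0$ and at least $D_T-vT$ at $t=T$. It increases from $t$ to $t+1$ only if $d_t=1$ and $t+1$ is a peak, and then by at most $1-v$.

(b) The value $D_s$ is determined by the arrival schedule and the link states before time $s$. So it is independent of the link states in $[s,t]$. By translation invariance, the probability that $s=t-j$ witnesses a leak is $\Pr(R_{j+1}>vj-\rho)$. This is exponentially small in $j$, by Lemma 7(b) applied with a speed strictly between $c$ and $v$. Sum over $j\ge K$. ∎

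**Proof of Lemma 16.** For $s\le t$, call the pair $(x,s)$ *relevant* if $x$ reaches an integer greater than $D_t$ during $[s,t]$. The relevant pairs are the same in the two runs. Let $(x,s)$ be relevant.

Suppose first that $s\le t-K$. In each run, $t$ is a peak, so $D_t\ge D_s+v(t-s)$. As there is no leak at $t$, we must have $x>D_s+\rho$. So in both runs, at time $s$, agent $x$ has not gone and is not in any of the first $\rho$ positions. Suppose next that $s>t-K$. Then the runs agree on $D_s$, and all cross links into the lane are down at time $s$.

In either case, $x$ is present at time $s$ in both runs or in neither. If it is present, it has the same sensor reading in both runs, and it receives nothing on cross links.

We show by induction on $s$ that, if $(x,s)$ is relevant and $x$ is present at time $s$, then $x$ has the same state in both runs just before it broadcasts. This is clear if $x$ arrives at time $s$. Otherwise, $(x,s-1)$ is relevant, and so is $(y,s-1)$ for every $y$ whose lane link to $x$ is up at time $s-1$. By the previous paragraph and the induction hypothesis, $x$ had the same state and received the same messages at time $s-1$ in both runs. It also has the same sensor reading at time $s$. This completes the induction.

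The pair $(x,t)$ is relevant for every $x>D_t$. So the whole queue is in the same state in both runs just before the broadcasts at time $t$. From then until time $t'$, the lane has the same arrivals and link states in both runs, and it receives nothing from other lanes. Hence it evolves identically. ∎

## D Proofs for Section 7

We use the standard properties of entropy $H$ and relative entropy [6]. Logarithms are natural, and $h$ is the binary entropy function. Two observations are used in both proofs.

First, suppose that time is divided into periods of length $\Pi$. Suppose also that every lane has an arrival in every period, and that the agents of each period have a schedule with at most $r\Pi$ steps, where $r<1$. An interval $I$ meets at most $|I|/\Pi+2$ periods, so this is $(r,2\Pi)$-traffic.

Second, suppose that a protocol serves a class of arrival schedules. By Markov's inequality, an agent that arrives at time $s<T$ is still present at time $T$ with probability $O(1/(T-s))$. So the expected number of agents waiting at time $T$ is $o(T)$. This remains true for a random schedule from the class, chosen independently of $\omega$.

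**Proof of Proposition 17.** Some two lanes have a nonconstant compatibility matrix, and such a matrix has a nonconstant row or column. So there are moves $\alpha,\bar\alpha$ of a lane $l$ and a move $\beta$ of another lane $l'$ such that $\beta$ is compatible with $\alpha$ and conflicts with $\bar\alpha$. In this proof, $D_t$, $d_t$, peaks, leaks, and freshness refer to lane $l'$.

*A fast lane has many fresh times.* Fix $v\in(c,1)$, and fix $K$ with $C_0e^{-\theta_0K}\le1/4$. Let $\pi=(1-q)^{k\rho^2K}>0$. For $t\ge K$, let $E_t$ be the event that $t-K$ is a peak and there is no leak at $t$. Let $Q_t$ be the event that all cross links into $l'$ are down throughout $(t-K,t]$.

The event $E_t$ is determined by the arrival schedule, the lane links, and the cross links before time $t-K$. So it is independent of $Q_t$, which has probability at least $\pi$. If both events occur and the lane is never idle in $[t-K,t)$, then $t$ is a peak, and hence is fresh. Thus
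$$\Pr(t\text{ is fresh})\ \ge\ \pi\bigl(\Pr(t-K\text{ is a peak})-\tfrac14\bigr)-\sum_{s=t-K}^{t-1}\Pr(d_s=0).$$
Let $I_T$ and $F_T$ be the expected numbers of idle and fresh times in $[0,T)$. By Lemma 15(a), and since 0 is a peak, the expected number of peaks in $[0,T-K)$ is at least $T-I_T/(1-v)-K$. Summing over $t$ gives
$$F_T\ge\pi\Bigl(\frac{3T}{4}-\frac{I_T}{1-v}-K\Bigr)-KI_T .$$
Choose $\eta\le1/2$ such that $1/\eta$ is an integer and $2\eta\bigl(\pi/(1-v)+K\bigr)<\pi/4$. Then, for every protocol, every traffic distribution, and all large $T$,
$$I_T\le2\eta T\quad\Longrightarrow\quad F_T\ge\pi T/2. \tag{4}$$

*The traffic.* Let $G$ be a large multiple of $1/\eta$. Put $\Pi=G+k$ and $\varepsilon=k/\Pi$, and assume that $\varepsilon<\eta$. In each period of length $\Pi$, the following agents arrive, in each lane at the earliest possible times.

- Lane $l$ receives $G$ agents. A uniformly random set of $\eta G$ of them have move $\bar\alpha$, and the rest have move $\alpha$. The choices in different periods are independent.
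- Lane $l'$ receives $(1-\eta)G$ agents, all with move $\beta$.
- Every other lane receives one agent, with a fixed move.

Pairing each $\beta$ with an $\alpha$ gives a schedule for the period with $G+k-2$ steps. So this is always $(r,2\Pi)$-traffic, with $r=1-2/\Pi$. We show that, if $G$ is large enough, no intersection protocol serves it. It then follows that $\mathrm{cap}\le r<1$.

Suppose that some intersection protocol does serve it. Let $T\to\infty$ through multiples of $\Pi$. Up to $o(T)$, the expected numbers of departures before time $T$ are $(1-\varepsilon)T$ from lane $l$, of which $\eta(1-\varepsilon)T$ have move $\bar\alpha$, and $(1-\eta)(1-\varepsilon)T$ from lane $l'$. Hence
$$I_T=\iota T+o(T),\qquad\text{where }\iota=\eta+(1-\eta)\varepsilon<2\eta .$$
Let $d=(d_0,\dots,d_{T-1})$. We bound $H(d\mid\omega)$ in two ways.

*Lower bound.* Let $W$ be the sequence of moves that arrive in lane $l$ before time $T$. Let $S_1\subseteq[0,T)$ be the set of times at which $l$ is idle. Let $S_2\subseteq[0,T)$ be the set of times at which $l'$ is idle and no agent with move $\bar\alpha$ goes. By safety, $l'$ is idle whenever such an agent goes. So $S_1$ and $S_2$ both have expected size $\varepsilon T+o(T)$. By subadditivity of entropy and concavity of $h$, each has entropy at most $Th(\varepsilon)+o(T)$.

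From $d$ and $S_2$ we recover the times at which $\bar\alpha$ goes. Together with $S_1$, these give the moves of all agents that have left lane $l$. The rest of $W$ has expected length $o(T)$. As $W$ is independent of $\omega$,
$$H(d\mid\omega)\ \ge\ \frac T\Pi\log\binom G{\eta G}-2Th(\varepsilon)-o(T). \tag{5}$$

*Upper bound.* Whether $t$ is fresh is determined by $\omega$ and $d_0,\dots,d_{t-1}$. The arrivals in lane $l'$ are fixed. So by Lemma 16, if $t$ is fresh, the same data determine $d_t$.

At the other times, we use the fact that a bit that equals 0 with probability $x$ has entropy at most $x\log\frac1\eta+(1-x)\log\frac1{1-\eta}$. Since $\eta\le1/2$, this expression is always at least $\log\frac1{1-\eta}$, so at least this much is saved at each fresh time. The chain rule gives
$$H(d\mid\omega)\ \le\ I_T\log\frac1\eta+(T-I_T-F_T)\log\frac1{1-\eta}. \tag{6}$$

Combining (4), (5), and (6), dividing by $T$, and letting $T\to\infty$, we obtain
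$$\frac1\Pi\log\binom G{\eta G}-2h(\varepsilon)\ \le\ \iota\log\frac1\eta+\Bigl(1-\iota-\frac\pi2\Bigr)\log\frac1{1-\eta}.$$
The constants $\eta$ and $\pi$ do not depend on $G$. As $G\to\infty$, the left side tends to $h(\eta)$, while the right side tends to $h(\eta)-\frac\pi2\log\frac1{1-\eta}$. So the inequality fails for large $G$. ∎

For the last proof, define the *total correlation* of a random vector $y=(y_1,\dots,y_k)$ as
$$\mathrm{TC}(y)=\sum_lH(y_l)-H(y).$$
It is the relative entropy of the law of $y$ with respect to the product of its marginals. So it does not increase when a separate function is applied to each coordinate. Its conditional version is defined using conditional entropies.

The next lemma says that nearly independent lanes that never collide can have many departures only if their exits are predictable.

**Lemma 19.** *For all $k,m$ there is a constant $C_1$ with the following property. Let $y$ be a random element of $(\{1,\dots,m\}\cup\{\bot\})^k$ whose entries other than $\bot$ are always distinct, and let $n(y)$ be the number of these entries. Then*
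$$H(y)+(1-\log m)\,\mathbb En(y)\ \le\ 3+C_1\,\mathrm{TC}(y).$$

*Proof.* For $a\ne\bot$, let $x_{la}=\Pr(y_l=a)$. Since $-(1-z)\log(1-z)\le z$, we have $H(y_l)\le\sum_ax_{la}\log(e/x_{la})$. So the left side is at most $\sum_{l,a}f(x_{la})$, where
$$f(x)=x\log\frac{e^2}{mx},\qquad f(0)=0.$$
The maximum of $f$ on $[0,\infty)$ is $e/m$. Choose $\kappa>0$ such that $f(x)\le(3-e)/(km)$ for all $x\le\sqrt\kappa$.

Let $\nu$ be the product of the marginals of $y$, and let $S$ be the set of vectors with no repeated entry other than $\bot$. The law of $y$ is supported on $S$. So, for all $a$ and all $l\ne l'$,
$$\mathrm{TC}(y)\ge-\log\nu(S)\ge1-\nu(S)\ge x_{la}x_{l'a}.$$
If $\mathrm{TC}(y)\le\kappa$, then for each $a$ at most one $x_{la}$ exceeds $\sqrt\kappa$. In this case $\sum f(x_{la})\le e+(3-e)=3$. Otherwise, $\sum f(x_{la})\le ke\le(ke/\kappa)\,\mathrm{TC}(y)$. Take $C_1=ke/\kappa$. ∎

**Proof of Proposition 18.** Let $C_1$ be given by Lemma 19 for $m=k^4$. For integers $G\ge k$ and $\Lambda\ge1$, put $K=\lceil\sqrt\Lambda\rceil$ and
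$$\gamma=\frac{\log2}G+\frac{k\bigl(3\log(\Lambda+1)+K\log2\bigr)}\Lambda,\qquad
\delta=\frac1\Lambda+\Lambda C_0e^{-\theta_0K}+2\Lambda k\rho^2q .$$
Fix $G$ and $\Lambda$ so large that, for all sufficiently small $q$,
$$(1+C_1)\gamma+k\delta\le1. \tag{7}$$
Fix such a $q$, and let $0<r<\mathrm{cap}$.

*The traffic.* Let $\Pi=\lceil G(1+1/k)/r\rceil$. At each of the first $G$ times of every period of length $\Pi$, an agent arrives in every lane. Their exits form a $k\times G$ array. Call a column *bad* if it contains a repeated exit. Independently for each period, choose the array uniformly among those with at most $G/k^2$ bad columns.

A uniformly random column is bad with probability at most $\binom k2/m<1/(2k^2)$. So by Markov's inequality, at least half of all arrays qualify. A bad column can be scheduled in $k$ steps and any other column in one. Thus a period needs at most $G(1+1/k)\le r\Pi$ steps. This is therefore $(r,2\Pi)$-traffic, and some intersection protocol serves it. Each lane has arrival rate
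$$\lambda=G/\Pi\ \ge\ r/(1+2/k). \tag{8}$$

Let $T\to\infty$ through multiples of $\Pi\Lambda$. Let $W_l$ be the sequence of exits of the agents that arrive in lane $l$ before time $T$. Let $W=(W_1,\dots,W_k)$, and let $n=k\lambda T$ be the total number of these agents. Then
$$H(W\mid\omega)\ge n\log m-(T/G)\log2. \tag{9}$$

*Free segments.* Divide $[0,T)$ into blocks of length $\Lambda$. A block other than the first is *clean* for a lane if that lane has no leak at any time of the block, and all cross links into the lane are down during the block and the preceding $K$ times. By Lemma 15(b), such a block fails to be clean with probability at most $\delta-1/\Lambda$.

Every peak in a clean block is fresh. If a clean block contains a peak, its *free segment* runs from its first peak to its end. Let $U$ be the total number of departures, over all lanes, that occur in a free segment of their lane.

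Consider the times counted in Lemma 15(a). There are at least $D_T-vT$ of them in each lane. In a clean block, all but the first of them lie in the free segment, since the first is immediately followed by a peak. As $\mathbb ED_T=\lambda T-o(T)$ in each lane,
$$\mathbb EU\ \ge\ k(\lambda-v-\delta)T-o(T). \tag{10}$$

*Advice.* Let $A$ specify the following for each lane and each block:

- the number of departures in the block;
- the first time $t$ of the free segment, or the fact that there is none;
- if there is a free segment, the number of departures in the block before $t$, and the bits $d_{t-K},\dots,d_{t-1}$.

There are at most $(\Lambda+1)^32^K$ possibilities for each lane and block. So (9) gives
$$H(W\mid\omega,A)\ge n\log m-\gamma T. \tag{11}$$

Let $Y^l_t$ be the exit of the agent that leaves lane $l$ at time $t$, if there is such an agent and $t$ is in a free segment of $l$. Otherwise, let $Y^l_t=\bot$. Write $Y^l=(Y^l_t)_{t<T}$, $Y_t=(Y^l_t)_{l}$, and $Y=(Y^1,\dots,Y^k)$.

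The advice determines which agents go in free segments, and $Y$ then determines their exits. Each other exit has entropy at most $\log m$. So (11) implies
$$H(Y\mid\omega,A)\ge\mathbb EU\log m-\gamma T. \tag{12}$$

For a free segment that starts at time $t$, the advice also determines $D_s$ for all $s\in[t-K,t]$. By Lemma 16, once $\omega$ and $A$ are given, $Y^l$ is a function of $W_l$ alone. Using (11) and $\sum_lH(W_l\mid\omega,A)\le n\log m$, we get
$$\mathrm{TC}(Y\mid\omega,A)\le\mathrm{TC}(W\mid\omega,A)\le\gamma T .$$
Write $Y_{<t}=(Y_0,\dots,Y_{t-1})$. Conditioning on the past of the other lanes can only reduce entropy, so $\sum_tH(Y^l_t\mid\omega,A,Y_{<t})\le H(Y^l\mid\omega,A)$. With the chain rule for $Y$, this gives
$$\sum_{t<T}\mathrm{TC}(Y_t\mid\omega,A,Y_{<t})\le\mathrm{TC}(Y\mid\omega,A)\le\gamma T. \tag{13}$$

*Conclusion.* By safety, the entries of $Y_t$ other than $\bot$ are distinct. Apply Lemma 19 to the law of $Y_t$ given $(\omega,A,Y_{<t})$, take expectations, and sum over $t$. By (13),
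$$H(Y\mid\omega,A)+(1-\log m)\,\mathbb EU\le3T+C_1\gamma T .$$
By (12), it follows that $\mathbb EU\le3T+(1+C_1)\gamma T$. Comparing this with (10) and using (7), we obtain $k(\lambda-v)\le4$. By (8), $r\le(1+2/k)(v+4/k)$. Since $r<\mathrm{cap}$ was arbitrary, the proposition follows. ∎
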